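# Sharp knot counts for higher-order data smoothing in a strip

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study data smoothing in a strip $e\le f\le d$, where $e<d$ are continuous and linear between consecutive data sites, and roughness is measured by the $L^2$ norm of $f^{(m)}$. For $m=2$ the solution is known to be a cubic spline with at most two additional knots between consecutive sites. We show that no uniform bound exists for any $m\ge3$, and we find the bound that replaces it. The number of additional knots in a data interval is at most $\frac{4}{2m-1}\log_{\lambda_m}(1+R)+C$. Here $R$ is the scale-free roughness of the solution on the interval, $\lambda_m$ is an explicit algebraic number, and $C$ depends only on $m$ and on the ratio of the largest to the smallest width of the strip on the interval. For constant $e$ and $d$, the number in an interior interval is also bounded in terms of the two adjacent mesh ratios, whatever the data values and weights. For every $m\ge3$, these bounds are attained up to an additive constant.

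**KEYWORDS**

data smoothing, free knots, self-similar spline, smoothing spline, state constraints

## 1 | INTRODUCTION

The classical smoothing problem for data $(t_i,y_i)$ balances a least squares misfit against the squared $L^2$ norm of the $m$th derivative. Its solution is a spline of degree $2m-1$ with knots at the sites $t_i$ [1]. If the graph must stay in a strip, further knots appear where it meets the boundary, and their number determines how many parameters describe the solution. For $m=2$ and a piecewise linear strip, Dontchev [2] proved that the best interpolant has at most two additional knots in each interval $(t_i,t_{i+1})$. Dontchev, Kolmanovsky, and Tran [3, Theorem 1] proved the same for smoothing. They also showed that a boundary arc on one side of the strip excludes contact with the other side in that interval.

In this article we extend their theorem to all orders. The statement about boundary arcs survives, but the bound on the number of knots does not. For every $m\ge3$ a solution can bounce between the two sides arbitrarily often within one data interval. We prove logarithmic upper bounds on the number of additional knots, with the best possible coefficients (Theorems 1 and 2). The coefficients come from a spline $F$ with $F(\lambda t)=-F(t)$. The main step is to show that, near a data site, no solution bounces asymptotically faster than $F$.

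Splines under continuous constraints were studied by Mangasarian and Schumaker [4], and cubic splines with obstacles by Opfer and Oberle [5]. The closest work on higher orders is that of Oberle and Opfer [6] on nonnegative interpolation. They showed that boundary arcs do not occur for odd $m$, that an arc excludes further knots in its interval, and that nonnegative quintic splines have at most two additional knots per interval. They also indicated extensions to two-sided restrictions. Our preliminary Lemma 1 is a counterpart of their results for a strip. Recently, Arai and Kitahara [7] treated nonnegative smoothing within a spline space with prescribed knots. We know of no earlier sharp knot count for two-sided constraints with $m\ge3$.

In the language of optimal control, the problem concerns a chain of $m$ integrators with a state constraint of order $m$. Robbins [8] found infinite geometric sequences of contacts for a constraint of order three. Wang et al. [9] and Karamzin et al. [10] studied repeated contacts in time-optimal control of integrator chains. In our problem each solution has finitely many knots, and the question is how many. We use several established ideas: cardinal L-splines [11], Budan–Fourier sign counting for splines [12], and the Lyapunov–Perron construction of backward orbits. Counting signs in the difference of two solutions is in the spirit of Kolmogorov's comparison theorem and of the discrete Lyapunov function of Mallet-Paret and Smith [13].

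## 2 | PROBLEM SETTING

Fix an integer $m\ge2$ and put $n=2m-1$. The problem is

$$\text{Minimize } J(f)=\frac12\Big(\|f^{(m)}\|_2^2+\sum_{i,j=1}^{N+2}q_{ij}(f(t_i)-y_i)(f(t_j)-y_j)\Big)\tag{1}$$

$$\text{subject to } e(t)\le f(t)\le d(t)\ \text{ for } t\in[0,1],\qquad f\in W^{m,2}[0,1].\tag{2}$$

Here $0=t_1<\dots<t_{N+2}=1$, the $y_i$ are real, and $Q=[q_{ij}]$ is symmetric and positive semidefinite. The functions $e<d$ are continuous on $[0,1]$ and affine on each $[t_i,t_{i+1}]$. The problem of [3] is the case $m=2$.

A smooth uniform approximation of $(e+d)/2$ is feasible. Minimizing sequences are bounded in $W^{m,2}$, so a solution exists by weak lower semicontinuity. It is unique if $Q$ has a positive definite principal submatrix of order $m$, since $J$ is then strictly convex. Our results hold for every solution.

By a *spline* we mean a $C^{n-1}$ piecewise polynomial of degree at most $n$, with finitely many pieces on each compact interval of its domain. Its *knots* are the points where the $n$th derivative jumps. The *Hermite data* of a function at a point are its derivatives of orders $0,\dots,m-1$. We write
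$$\nu_g=(-1)^m g^{(2m)}$$
in the sense of distributions. For a spline, $\nu_g(x)$ denotes the mass of $\nu_g$ at $x$.

On one data interval, subtracting the affine function $(e+d)/2$ leaves $f^{(m)}$ unchanged and turns the constraint into $|f|\le w$, where $w=(d-e)/2$. For a positive affine function $w$ on $[a,b]$, we call $g\in W^{m,2}[a,b]$ an *extremal* if $|g|\le w$ and, in $(a,b)$,

$$\nu_g\ge0\ \text{ on }\{g<w\},\qquad \nu_g\le0\ \text{ on }\{g>-w\}.\tag{3}$$

On a noncompact interval we require this on each compact subinterval. For an extremal, $\nu_g$ is a locally finite measure in $(a,b)$, so $g\in C^{n-1}(a,b)$.

One-signed variations show that a solution of (1) and (2), after the subtraction, is an extremal on each data interval. They also show that a minimizer of $\|g^{(m)}\|_2$ subject to $|g|\le w$ and to Hermite data at both ends is an extremal. Near an interior site $t_i$ at least one constraint is inactive, so $\nu_f$ plus a multiple of the point mass at $t_i$ has one sign there. Thus $f$ is also of class $C^{n-1}$ across the sites.

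A *contact* of an extremal $g$ is an interior point where $g=w$ (upper contact) or $g=-w$ (lower contact). Every knot is a contact, and every contact is a critical point of $g/w$. A *block* is a maximal set of contacts on one side with no contact on the other side between them. There are finitely many blocks on $[a,b]$, because $g/w$ is uniformly continuous.

The letters $c$ and $C$ denote positive constants. They depend only on $m$ unless stated otherwise.

## 3 | CHARACTERIZING THE SOLUTION

We first reduce the counting of knots to the counting of blocks. Let $\operatorname{alt}(v)$ be the largest number of increasing points at which a function $v$ takes nonzero values of alternating signs. The mean value theorem gives $\operatorname{alt}(v')\ge\operatorname{alt}(v)-1$.

**Lemma 1.** *Every extremal $g$ on $[a,b]$ is a spline. If its contact set contains an interval of positive length, then the contact set is an interval and $g$ has at most two knots. For odd $m$, this interval is $(a,b)$. Otherwise $g$ has at most $B+m-1$ contacts, where $B$ is the number of blocks.*

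*Proof.* Suppose that $v=g+w$ vanishes on a maximal interval of positive length, with right end $x<b$. Up to the next upper contact, or up to $b$ if there is none, we have $\nu_g\ge0$ and
$$v(t)=\frac{(-1)^m}{n!}\int_{[x,t]}(t-s)^n\,d\nu_g(s).$$
By maximality, the integral is positive for $t>x$. Hence $m$ is even, there is no further lower contact in this range, and $v$ is a positive multiple of $(t-x)^n$. The convex function $v-2w$ is negative at $x$, so it cannot vanish together with its derivative. Thus there is no upper contact after $x$ either. The left end and upper arcs are treated symmetrically.

Now suppose that the contact set contains no interval. Select $K$ contacts, at least one from each block, and put $u=g/w$. The derivative $u'$ takes positive values arbitrarily close to the left of an upper contact and negative values arbitrarily close to its right. At a lower contact the signs are reversed. Therefore
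$$\operatorname{alt}(u')\ge 2K-B+1,\qquad \operatorname{alt}(u^{(n)})\ge 2K-B+2-n.$$
Since $w$ is affine, $(w^{2m}u^{(n)})'=w^{n}g^{(2m)}$. By (3), we can divide $(a,b)$ at noncontact points into $B$ intervals on each of which $w^{2m}u^{(n)}$ is monotone. So $\operatorname{alt}(u^{(n)})\le B+1$, which gives $K\le B+m-1$. ■

*Remark 1.* For $m=2$ this leads quickly to [3, Theorem 1]. In the absence of arcs, consecutive contacts lie on opposite sides, because a cubic with two double zeros vanishes. Suppose there are three consecutive contacts, say lower, upper, lower. At these points $g''$ is $\ge0$, $\le0$, $\ge0$, and $g$ is not affine on either piece between them. Hence $g'''$ jumps upward at the upper contact, contradicting (3).

We next derive estimates that do not depend on boundary data. If $h$ is the difference of two extremals for the same $w$, then (3) gives

$$h(x)\,\nu_h(x)\le0\quad\text{at every knot }x\text{ of }h.\tag{4}$$

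If $h$ has zero Hermite data at both ends, then $\|h^{(m)}\|_2^2=\sum_x h(x)\nu_h(x)\le0$. Thus an extremal is determined by its Hermite data at the two ends. In the same way, (4) implies

$$\int h^{(m)}(\phi h)^{(m)}\,dt\le0\quad\text{for all smooth }\phi\ge0\text{ with compact support in the open interval.}\tag{5}$$

The following is a standard Caccioppoli inequality.

**Lemma 2.** *If $h\in W^{m,2}[-1,1]$ satisfies (5), then $\|h\|_{W^{m,2}[-1/2,1/2]}\le C\|h\|_\infty$.*

*Proof.* Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1/2,1/2]$, and put $E_k=\|\chi^kh^{(k)}\|_2$. The choice $\phi=\chi^{2m}$ gives $E_m\le C\sum_{k<m}E_k$. Integration by parts gives $E_k^2\le E_{k-1}(E_{k+1}+CE_k)$ for $0<k<m$. By induction on $k$, we get $E_k\le\eta E_{k+1}+C_\eta E_0$ for every $\eta>0$. Hence $E_k\le CE_0$ for all $k\le m$. ■

We need two consequences. First, the zero function is an extremal. Rescaling Lemma 2 therefore shows that every extremal $g$ on $[0,1]$ with $\max w\le\varrho\min w$ satisfies

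$$|(g/w)'(t)|\le \frac{C(m,\varrho)}{\min(t,1-t)}.\tag{6}$$

Second, let $0<\varepsilon<T$ and $w\le2$. Let $h$ be the difference of two extremals on $[\varepsilon,T]$ with the same Hermite data at $\varepsilon$. Extended by zero to the left, $h$ satisfies (5) on $[-T,T]$. Lemma 2 and Taylor's formula give

$$|h^{(k)}(t)|\le C(m,T)\,t^{m-k-1/2},\qquad 0\le k<m,\quad \varepsilon\le t\le T/2.\tag{7}$$

The constant does not depend on $\varepsilon$.

We now construct the extremal that governs the knot count. Its scaling ratio solves

$$\sum_{k=0}^{2m-2}(-1)^k\binom{2m-2}{k}\frac1{1+\lambda^{k+1}}=0.\tag{8}$$

**Lemma 3.** *Equation (8) has exactly $m-2$ distinct roots in $(1,\infty)$. For $m\ge3$, let $\lambda=\lambda_m$ be the smallest of them. There is an extremal $F$ on $(0,\infty)$, for $w=1$, such that*
$$F(\lambda t)=-F(t),\qquad F(1)=1,\qquad F''(1)<0.$$
*Its knots, its contacts, and its critical points are exactly the points $\lambda^j$, $j\in\mathbb Z$. At some $r_*\in(1,\lambda)$, the numbers $F'(r_*),\dots,F^{(n)}(r_*)$ are nonzero and have at most $m$ sign changes.*

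*Proof.* Call $\psi$ antiperiodic if $\psi(x+1)=-\psi(x)$. With $D=d/dx$ and $\alpha$ real, $D-\alpha$ is invertible on antiperiodic distributions. For bounded $\psi$, the value of $(D-\alpha)^{-1}\psi$ at $x$ is a negative multiple of $\int_x^{x+1}\exp(-\alpha y)\psi(y)\,dy$. For real $\alpha_1,\dots,\alpha_n$, define
$$\psi_k=\prod_{l=k}^n(D-\alpha_l)^{-1}\sum_{j\in\mathbb Z}(-1)^j\delta_j,\qquad 1\le k\le n,$$
where $\delta_j$ is the unit mass at $j$. On $(0,1)$ we have $\psi_n(x)=\exp(\alpha_nx)/(1+\exp\alpha_n)$.

Put $z_n=0$. Suppose that $\psi_{k+1}$ changes sign at the points of $z_{k+1}+\mathbb Z$ and is nonzero elsewhere. Then $\exp(-\alpha_kx)\psi_k(x)$ is strictly monotone on $[z_{k+1}-1,z_{k+1}]$. By antiperiodicity, $\psi_k$ has exactly one zero $z_k$ in this interval. The zero is interior and simple, and

$$\psi_k\psi_{k+1}<0\ \text{ on }(z_{k+1}-1,z_k),\qquad \psi_k\psi_{k+1}>0\ \text{ on }(z_k,z_{k+1}).\tag{9}$$

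This defines $z_{n-1},\dots,z_1$ as continuous functions of the parameters. Let $p=-z_1>0$. When all parameters vanish, symmetry gives $z_k=z_{k+1}-\frac12$, so $p=m-1$.

We claim that $p$ is strictly decreasing in each parameter. Permuting the parameters does not change $\psi_1$, so it changes $p$ by an integer. This integer is continuous in the parameters and vanishes at the origin. Hence $p$ is symmetric, and it suffices to vary $\alpha_1$. The point $z_1$ is the zero in $(z_2-1,z_2)$ of
$$I(x,\alpha_1)=\int_x^{x+1}\exp(-\alpha_1(y-z_2))\,\psi_2(y)\,dy.$$
The derivative $\partial_xI$ has the sign of $-\psi_2(x)$. The derivative $\partial_{\alpha_1}I$ has the sign of $\psi_2(x)$, since $(y-z_2)\psi_2(y)$ has one sign on the range of integration. Thus $z_1$ increases with $\alpha_1$, as claimed.

For fixed $x\in(z_2-1,z_2)$ and large $\alpha_1$, the integral $I$ has the sign of $\psi_2(x)$, so $x<z_1$ by (9). Hence $z_1\to z_2$ as $\alpha_1\to\infty$. Likewise, $z_k\to z_{k+1}$ as $\alpha_k\to\infty$. Choosing $\alpha_{n-1},\dots,\alpha_1$ large in succession makes $p$ arbitrarily small.

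Now take $\alpha_l=lL$. It follows that $p$ decreases strictly from $m-1$ to $0$ as $L$ goes from $0$ to $\infty$. We have $\psi_1(0)=0$ exactly when $p$ is an integer. By partial fractions, $\psi_1(0)$ is a nonzero multiple of the left side of (8) with $\lambda=\exp L$. So there are $m-2$ roots, and the smallest has $p=m-2$.

For this $L$, define $F(\exp(Lx))=(D^{-1}\psi_1)(x)$. Then $F(\lambda t)=-F(t)$, and
$$t^kF^{(k)}(t)=L^{-k}\psi_k(x),\qquad t=\exp(Lx),\quad 1\le k\le n.$$
So $F$ is a spline whose knots and critical points are the $\lambda^j$, and the critical points are nondegenerate. Normalize it by $F(1)=1$. Then $|F|<1$ away from the knots.

By (9), the directions of the sign changes of $\psi_k$ at $z_k$ alternate with $k$. Since $n-1$ is even and $z_1=-p$, the product $F'F^{(n)}$ has the sign $(-1)^p=(-1)^m$ between knots. Thus $(-1)^mF^{(n)}$ jumps down at maxima and up at minima, which is (3).

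Finally, by (9), the mean over $x\in(0,1)$ of the number of sign changes in $\psi_1(x),\dots,\psi_n(x)$ is $n-1-p=m$. This gives $r_*$. ■

From now on, $\lambda=\lambda_m$. The spline $F$ has $\log_\lambda(1/\delta)+O(1)$ contacts in $[\delta,1/2]$. The central estimate, proved in Section 4, says that this cannot be exceeded.

**Proposition 1.** *Let $m\ge3$, and let $g$ be an extremal on $[0,1]$ with finitely many contacts and $\max w\le\varrho\min w$. For $0<\delta\le1/2$, it has at most $\log_\lambda(1/\delta)+C(m,\varrho)$ contacts in $[\delta,1/2]$.*

For a solution $f$ of (1) and (2), let $K_i$ be the number of its knots in $(t_i,t_{i+1})$. With maxima and minima taken over $[t_i,t_{i+1}]$, put
$$\Delta_i=t_{i+1}-t_i,\qquad \varrho_i=\frac{\max w}{\min w},\qquad R_i=\frac{\Delta_i^{m-1/2}\,\|f^{(m)}\|_{L^2[t_i,t_{i+1}]}}{\min w}.$$
Any feasible $g$ gives an a priori bound for $R_i$, because $\|f^{(m)}\|_2^2\le2J(g)$. We can now state the main result.

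**Theorem 1.** *Let $m\ge3$. Every solution $f$ of (1) and (2) is a $C^{2m-2}$ spline of degree at most $2m-1$. If one constraint is active on a subinterval of $[t_i,t_{i+1}]$ of positive length, then the other is inactive in $(t_i,t_{i+1})$ and $K_i\le2$. In all cases the following bounds hold.*

*(a) For $0<\delta\le1/2$, the number of knots in $[t_i+\delta\Delta_i,\ t_{i+1}-\delta\Delta_i]$ is at most*
$$2\log_{\lambda_m}(1/\delta)+C(m,\varrho_i).$$

*(b) On the whole interval,*
$$K_i\le\frac4{2m-1}\log_{\lambda_m}(1+R_i)+C(m,\varrho_i).$$

*(c) If $2\le i\le N$ and $e,d$ are constant on $[t_{i-1},t_{i+2}]$, then, for all data values and weights,*
$$K_i\le\log_{\lambda_m}\Big(1+\frac{\Delta_i}{\Delta_{i-1}}\Big)+\log_{\lambda_m}\Big(1+\frac{\Delta_i}{\Delta_{i+1}}\Big)+C(m).$$

*Proof.* The structural statements follow from Section 2 and Lemma 1. For the bounds, we may assume that there are finitely many contacts in $(t_i,t_{i+1})$. Subtract the midline, rescale the interval to $[0,1]$ and $\min w$ to $1$, and put $u=f/w$. Constants may now depend on $\varrho_i$.

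Proposition 1, applied at both ends, gives (a). For (b) and (c) we use the following observation. If $|u'|\le C/\delta$ on $[0,\delta]$, then a bounded number of blocks meet $(0,\delta]$. By Lemma 1, this interval then contains a bounded number of contacts.

For (b), put $\delta=\frac12(1+R_i)^{-2/n}$. On every subinterval of length $\delta$, the scaled Sobolev inequality gives
$$|f'|\le C\big(\delta^{-1}\|f\|_\infty+\delta^{m-3/2}R_i\big)\le C/\delta.$$
The observation, applied at both ends, and (a) give (b).

For (c), put $\delta=\frac12\min(1,\Delta_{i-1}/\Delta_i)$ and $h=f-f(0)$. Let $\phi\ge0$ be smooth with compact support in $(-2\delta,2\delta)$. For small $\eta>0$, the function $f-\eta\phi h$ is feasible, since it is a pointwise convex combination of $f$ and $f(0)$. It has the same values as $f$ at all sites. Optimality therefore gives (5) on $[-2\delta,2\delta]$, and Lemma 2 gives $|u'|\le C/\delta$ on $[0,\delta]$. By the observation and Proposition 1, there are at most $\log_\lambda(1+\Delta_i/\Delta_{i-1})+C$ knots in $(0,1/2]$. The right half is symmetric. ■

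## 4 | REDUCTION TO THE SELF-SIMILAR SPLINE

Throughout this section $m\ge3$. To prove Proposition 1, we compare a given extremal with an extremal close to $F$ that shares a contact with it. The first lemma excludes a sign pattern for their difference.

**Lemma 4.** *Let $h$ be a spline on $[a,T]$ that satisfies (4) and has zero Hermite data at $T$. Suppose that $h(a),h'(a),\dots,h^{(n)}(a)$ are nonzero and have $V\le m+1$ sign changes. Then there are no points $a<x_-<\tau<x_+<T$ such that*
$$h(x_-)>0>h(x_+),\qquad h(\tau)=h'(\tau)=0,$$
*and $h$ has no knot in $(x_-,x_+)$ except possibly $\tau$.*

*Proof.* Suppose such points exist, and let $X$ be the set of knots of $h$ other than $\tau$. We first remove degeneracies. There is a spline $S$ with knots in $X\cup\{\tau\}$ and zero Hermite data at $T$, such that
$$S(\tau)=0,\qquad S'(\tau)=1,\qquad S(x)=-\nu_h(x)\quad(x\in X).$$
On $[\tau,T]$, obtain $S$ by complete spline interpolation, which allows arbitrary values at the interior knots and arbitrary Hermite data at both ends. Extend its first polynomial piece to the left. If $x_1>x_2>\cdots$ are the points of $X$ to the left of $x_0=\tau$, correct the values at $x_1,x_2,\dots$ in turn, adding a multiple of $(x_{k-1}-t)_+^n$ for $x_k$.

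Put $v=h+\eta S$ with $\eta>0$ small. The signs at $x_\pm$, the signs of all derivatives at $a$, and the signs of the masses at the points of $X$ are unchanged. By (4), $v(x)$ has the sign of $-\nu_v(x)$ for every $x\in X$.

List the signs of $v$ at the points of $X\cup\{a,x_-,x_+\}$ in increasing order. Let $A$ be the length of a longest alternating subsequence. The signs $+,-$ at $x_-,x_+$ are adjacent in this list. Since $v(\tau)=0<v'(\tau)$,
$$\operatorname{alt}(v)\ge A+2.$$
On the other hand, inserting a single sign between adjacent signs $+,-$ does not increase $A$. Let $\Sigma$ be the sequence that consists of the sign of $v(a)$, followed by the signs of $-\nu_v$ at all knots of $v$. Then $\Sigma$ has no alternating subsequence longer than $A$.

For $0\le k<n$,
$$\operatorname{alt}(v^{(k+1)})\ge\operatorname{alt}(v^{(k)})-\mathbf 1\{v^{(k)}(a)v^{(k+1)}(a)<0\}+\mathbf 1\{k<m\}.$$
To see this, start a longest alternating sequence for $v^{(k)}$ at $a$. Each gap in it supplies a point of an alternating sequence for $v^{(k+1)}$. If $k<m$, the zero at $T$ supplies one more. If the two derivatives have the same sign at $a$, then $a$ can be added as well.

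Summing over $k$ gives $\operatorname{alt}(v^{(n)})\ge A+2+m-V$. Hence $v^{(n)}$ has a sequence of at least $A+1+m-V$ jumps of alternating signs, the first of which is opposite in sign to $v^{(n)}(a)$. For $-\nu_v$, the first sign of this sequence is that of $(-1)^{m+V}v(a)$.

If $V\le m$, the sequence is longer than $A$. If $V=m+1$, it has length at least $A$, and the sign of $v(a)$ can be put in front of it. Both cases contradict the bound for $\Sigma$. ■

Next we note that the contacts of $F$ persist under perturbation.

**Lemma 5.** *Let $g$ be an extremal on $[\lambda^{-2},\lambda^2]$ with $\|g-F\|_{C^2}+\|w-1\|_{C^1}\le\eta$, where $\eta$ is small enough in terms of $m$. Then $g$ has exactly three contacts in $[\lambda^{-3/2},\lambda^{3/2}]$. They are lower, upper, and lower, they lie within $C\eta$ of $\lambda^{-1},1,\lambda$, and they are knots.*

*Proof.* The critical points of $F$ are nondegenerate. So $g/w$ has exactly three critical points in the interval, within $C\eta$ of those of $F$, and no other point can be a contact. If one of them were not a knot, $g$ would be a polynomial of degree at most $n$ on a fixed neighborhood of a knot of $F$. This is impossible for small $\eta$, because $F$ has positive uniform distance from these polynomials there. ■

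When the sides of the strip are not parallel, $F$ is not an extremal. The next lemma provides a substitute.

**Lemma 6.** *There are $\beta_*\in(0,1/2]$ and $\gamma\in(0,1)$, depending only on $m$, with the following property. Let $w(t)=1+\beta t$ with $|\beta|\le\beta_*$. For each $\theta\in[\lambda^{-3},1]$ there are an extremal $G_\theta$ on $(0,\theta]$ and points $\sigma_j=\sigma_j(\theta)$ such that, for $j\le-3$,*

$$\lambda^{j-1/4}\le\sigma_j/\theta\le\lambda^{j+1/4},\qquad \|(-1)^jG_\theta(\sigma_j\,\cdot)-F\|_{C^2[\lambda^{-2},\lambda^2]}\le C\lambda^{\gamma j}.\tag{10}$$

*Each $\sigma_j$ is continuous in $\theta$. So is $G_\theta$, in the $C^{n-1}$ norm on compact subintervals of $(0,\lambda^{-3}]$.*

*Proof.* We describe the passage from one contact to the next by a map. For $\xi\in\mathbb R^{n-1}$ and $b\in\mathbb R$, put
$$P(r)=1+\sum_{k=1}^{n-1}\xi_k\frac{(r-1)^k}{k!}+b(r-1)^n,\qquad W(r)=1+\xi_1(r-1).$$
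Consider the equations $(P+W)(r)=(P+W)'(r)=0$ for $(b,r)$. At $\xi^*=(F^{(k)}(1))_{k=1}^{n-1}$, they are solved by $r=\lambda$ and the polynomial piece of $F$ on $[1,\lambda]$. The Jacobian determinant there is $(\lambda-1)^nF''(\lambda)\ne0$. So they define smooth functions $b(\xi),r(\xi)$, and hence a polynomial $P_\xi$, near $\xi^*$. With $r=r(\xi)$, set
$$\Phi_k(\xi)=-r^kP_\xi^{(k)}(r)/W(r),\qquad 1\le k\le n-1.$$
Then $\Phi(\xi^*)=\xi^*$ and $\Phi_1(\xi)=r\xi_1/W(r)$. As $\xi_1^*=0$, the first row of $M=\Phi'(\xi^*)$ is $(\lambda,0,\dots,0)$.

Choose $\gamma\in(0,1)$ so that no eigenvalue of $M$ has modulus $\lambda^\gamma$. Let $\Pi$ be the spectral projection for the eigenvalues of larger modulus. The first coordinate is a left eigenvector for $\lambda$, so $\Pi$ preserves first coordinates. On the space of sequences $(\zeta^j)_{j\le0}$ with finite norm $\sup_j\lambda^{-\gamma j}|\zeta^j|$, consider the map
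$$\zeta\longmapsto\Big(\big(\xi^*+\zeta^j-\Phi(\xi^*+\zeta^{j-1})\big)_{j\le0},\ \Pi\zeta^0\Big).$$
It is $C^1$ near zero, with values in the product of the same space and the range of $\Pi$. Its derivative at zero has a bounded inverse, which sends $((\omega^j),v)$ to
$$\zeta^j=M^jv-\sum_{j<l\le0}M^{j-l}\Pi\omega^l+\sum_{l\le j}M^{j-l}(I-\Pi)\omega^l.$$
Negative powers of $M$ are taken on the range of $\Pi$. Apply the inverse function theorem with the target $(0,\Pi(s,0,\dots,0))$. For each small $s$ we obtain a sequence $\xi^j=\xi^*+\zeta^j$, continuous in $s$, with
$$\xi^j=\Phi(\xi^{j-1}),\qquad \xi_1^0=s,\qquad |\xi^j-\xi^*|\le C|s|\lambda^{\gamma j}.$$

Take $s=\theta\beta/w(\theta)$ and $\sigma_0=\theta$. For $j<0$, define $\sigma_j=\sigma_{j+1}/r(\xi^j)$ and
$$G_\theta(t)=(-1)^jw(\sigma_j)P_{\xi^j}(t/\sigma_j),\qquad \sigma_j\le t\le\sigma_{j+1}.$$
Backward induction with the formula for $\Phi_1$ gives $\xi_1^j=\sigma_j\beta/w(\sigma_j)$. So each piece is tangent to opposite sides of the strip at its two ends. By the definition of $\Phi$, the pieces join in $C^{n-1}$.

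For small $\beta_*$, all rescaled pieces are close to the piece of $F$. They stay in the strip because the contacts of $F$ are nondegenerate, and the jumps of the $n$th derivative have the same signs as for $F$. Hence $G_\theta$ is an extremal. Finally, the errors $|r(\xi^j)-\lambda|\le C\beta_*\lambda^{\gamma j}$ are summable, and $w(\sigma_j)=1+O(\sigma_j)$. After decreasing $\beta_*$, this gives (10). Continuity in $\theta$ follows from the construction. ■

These tools show that a long gap between the two sides forces the next gap to be longer by a factor of almost $\lambda$.

**Lemma 7.** *There are $c_0\in(0,1/\lambda)$ and $C_0$, depending only on $m$, with the following property. Let $g$ be an extremal on $[0,1]$ with finitely many contacts, for $w=1+\beta t$ with $|\beta|\le\beta_*$. Let $\tau\le c_0$ be a contact such that the next contact $\tau_+$ is on the opposite side. If $g$ has no contact on that opposite side in $[(\lambda^{-1}-C_0\tau^\gamma)\tau,\ \tau)$, then*
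$$\tau_+\ge(\lambda-C_0\tau^\gamma)\tau.$$

*Proof.* Choose $j$ with $\lambda^{j-2}\le\tau<\lambda^{j-1}$. Changing the sign of $g$ if necessary, assume that $g(\tau)=(-1)^jw(\tau)$. Let $T=\lambda^{-3}$ and $\varepsilon=\lambda^{l-6}$, where the integer $l<j$ will be taken very negative.

Let $H_\theta$ be the extremal on $[\varepsilon,T]$ with the Hermite data of $G_\theta$ at $\varepsilon$ and those of $g$ at $T$. It exists by minimization, because $\chi G_\theta+(1-\chi)g$ is admissible for a fixed cutoff $0\le\chi\le1$. The same competitor shows that, for fixed $\varepsilon$, the $H_\theta$ are bounded in $W^{m,2}$. Condition (3) passes to uniform limits, and extremals are determined by their Hermite data. By compactness, $H_\theta$ is therefore continuous in $\theta$ in the $C^{m-1}$ norm.

Apply (7) to $H_\theta-G_\theta$ and use (10). For small $c_0$ we obtain

$$\|(-1)^kH_\theta(\sigma_k\,\cdot)-F\|_{C^2[\lambda^{-2},\lambda^2]}\le C\lambda^{\gamma k},\qquad l\le k\le j,\tag{11}$$

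where $C$ does not depend on $g$, $l$, or $\theta$.

We now fix $l$. If $l$ is very negative, then $r\mapsto(-1)^lH_\theta(\sigma_lr)$ has no contact in a fixed neighborhood of $r_*$, so it is a polynomial there. By (11), all its derivatives at $r_*$ tend to those of $F$ as $l\to-\infty$, uniformly in $\theta$. The derivatives of positive order of $r\mapsto g(\sigma_lr)$ tend to zero, because $g$ is a polynomial near $0$. By Lemma 3, we can thus fix $l$ so that, for every $\theta$, the derivatives of $g-H_\theta$ of orders $1,\dots,n$ at $a=r_*\sigma_l$ are nonzero and have at most $m$ sign changes. We also require that $a<\lambda^{-2}\tau$ and that $a$ lie in the first polynomial piece of $g$.

By (11) and Lemma 5, $H_\theta$ has a unique contact near $\sigma_j(\theta)$, and this contact depends continuously on $\theta$. For small $c_0$, it is below $\lambda^{j-5/2}$ when $\theta=\lambda^{-3}$ and above $\lambda^{j-1/2}$ when $\theta=1$. Choose $\theta$ so that it equals $\tau$. The neighboring contacts $s_\pm$ of $H_\theta$ are on the opposite side, and
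$$|s_\pm/\tau-\lambda^{\pm1}|\le C_0\tau^\gamma$$
for a suitable $C_0$.

Put $h=(-1)^j(g-H_\theta)$. It satisfies (4), has zero Hermite data at $T$, and has a double zero at $\tau$. Moving $a$ slightly, we may assume that $h(a)\ne0$. Then $h(a),\dots,h^{(n)}(a)$ have at most $m+1$ sign changes.

Suppose that $\tau_+<s_+$. Then $h(\tau_+)<0$. Let $x_-$ be the last contact of $g$ or $H_\theta$ before $\tau$. By hypothesis, $g$ does not touch the opposite side in $[s_-,\tau)$. So either $x_-=s_-$, or $x_->s_-$ is a contact of $g$ on the same side as $\tau$. In both cases $h(x_-)>0$. The only possible knot of $h$ in $(x_-,\tau_+)$ is $\tau$, which contradicts Lemma 4. Hence $\tau_+\ge s_+$. ■

*Proof of Proposition 1.* Constants may now depend on $m$ and $\varrho$. Let $\tau_1<\dots<\tau_B$ be the last contacts of the blocks. By Lemma 1 there are at most $m-1$ other contacts, so it suffices to count the $\tau_j$. For $j<B$, put
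$$\ell_j=\tau_{j+1}-\tau_j,\qquad Y_j=\min\{\tau_j,\ \ell_j/(\lambda-1)\}.$$

Let $1<j<B$ and $0<x\le\tau_j\le c_1$, with $c_1$ small. Rescale the interval of length $\beta_*/\varrho$ that starts at $\tau_j-x$ to $[0,1]$, and normalize $w$ to be $1$ at its left end. Lemma 7 gives

$$\ell_{j-1}>(1-\lambda^{-1}+C_1x^\gamma)x\quad\Longrightarrow\quad \ell_j\ge(\lambda-1-C_1x^\gamma)x.\tag{12}$$

If the contact following $\tau_j$ is not interior to that interval, the conclusion holds trivially.

Take $x=\lambda Y_{j-1}(1-C_2Y_{j-1}^\gamma)$, with $C_2$ large and then $c_1$ small. We have $0<x\le\lambda Y_{j-1}\le\tau_{j-1}+\ell_{j-1}=\tau_j$. The hypothesis of (12) holds because $\ell_{j-1}\ge(\lambda-1)Y_{j-1}$. Therefore

$$Y_j\ge\lambda Y_{j-1}(1-C_3Y_{j-1}^\gamma).\tag{13}$$

Let $j_0$ and $j_1$ be the first and last indices $j<B$ with $\delta\le\tau_j\le c_1$, if there are any. For small $c_1$, (13) gives $Y_j\ge\sqrt\lambda\,Y_{j-1}$ in this range. Since $Y_j\le c_1$, the sum of the $Y_j^\gamma$ is bounded. Multiplying the inequalities (13) now gives
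$$c_1\ge Y_{j_1}\ge c\,\lambda^{j_1-j_0}Y_{j_0}.$$
The function $g/w$ changes by $2$ between $\tau_{j_0}$ and $\tau_{j_0+1}$, so (6) gives $Y_{j_0}\ge c\delta$. Hence $j_1-j_0\le\log_\lambda(1/\delta)+C$. By (6) again, a bounded number of the $\tau_j$ lie in $[c_1,1/2]$. ■

## 5 | SHARPNESS AND EXAMPLES

The bounds are already attained for a horizontal strip, a fixed number of sites, and data strictly inside the strip.

**Theorem 2.** *Let $m\ge3$. For every sufficiently small $\varepsilon>0$ there is a problem (1) and (2) with $e=-1$, $d=1$, $4m$ sites, all $|y_j|<1$, and $Q$ a positive multiple of the identity, with the following property. In the middle data interval,*
$$R_i\le C\varepsilon^{-(2m-1)/2},\qquad \Delta_i/\Delta_{i\pm1}\le C/\varepsilon,$$
*and the unique solution has at least $2\log_{\lambda_m}(1/\varepsilon)-C$ knots in $[t_i+\varepsilon\Delta_i,\ t_{i+1}-\varepsilon\Delta_i]$. Thus each of the bounds (a)–(c) in Theorem 1 is attained up to an additive constant, with $K_i\to\infty$ as $\varepsilon\to0$.*

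*Proof.* Let $g$ be the extremal on $[\varepsilon,1-\varepsilon]$, for $w=1$, with the Hermite data of $F(t)$ at $\varepsilon$ and those of $F(1-t)$ at $1-\varepsilon$. By uniqueness, it is symmetric about $1/2$. Since $|F^{(k)}(t)|\le Ct^{-k}$, comparison with $\chi(t)F(t)+(1-\chi(t))F(1-t)$ for a fixed cutoff $\chi$ gives
$$\|g^{(m)}\|_2^2\le C\varepsilon^{-n}.$$
By (7) with $T=1/2$ and Lemma 5, $g$ has a knot near every $\lambda^j$ with $\lambda^2\varepsilon\le\lambda^j\le c$. Together with their mirror images, these are at least $2\log_\lambda(1/\varepsilon)-C$ distinct knots.

It remains to realize $g$ in a smoothing problem. Let $a$ be the first zero of $F$ above $\lambda^2\varepsilon$, so that $a\le\lambda^3\varepsilon$. By (7), $|g|\le1/2$ on $[(1-c)a,(1+c)a]$ for a fixed small $c$. Hence $g$ equals a polynomial $P$ there.

Put $\eta=c'a$. On $[a,a+\eta]$, expand $P$ in the $n+1$ B-splines of degree $n$ on the grid $a+\eta\mathbb Z$ whose supports contain this interval. In the variable $(t-a)/\eta$, the polynomial $P-P(a)$ has coefficients $O(c')$. So, for a fixed small $c'$, all B-spline coefficients of $P$ have modulus less than $1$.

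Define $f$ to be this B-spline sum for $t\le a$, to be $g$ on $[a,1-a]$, and by symmetry for $t\ge1-a$. Then $f$ is a compactly supported spline on $\mathbb R$. It satisfies $|f|<1$ outside $(a,1-a)$, because B-splines form a nonnegative partition of unity. Take as sites the $4m$ points
$$a-k\eta,\qquad 1-a+k\eta,\qquad 0\le k\le n,$$
and rescale their convex hull to $[0,1]$.

Set $Q=qI$ and $y_j=f(t_j)+\nu_f(t_j)/q$, where $\nu_f$ is computed on $\mathbb R$. For large $q$, all $|y_j|<1$. For every feasible $v$, integration by parts and (3) give
$$J'(f)(v-f)=\sum_{x\notin\{t_j\}}\nu_f(x)\,(v(x)-f(x))\ge0.$$
By strict convexity, $f$ is the unique solution. The estimates for $R_i$ and the mesh ratios follow from the construction. Only a bounded number of the knots found above lie within $C\varepsilon$ of $0$ or $1$, so the stated count follows. ■

*Example 1 (quintic splines).* For $m=3$ and $\lambda=\exp L$, equation (8) says that the fourth difference of $\tanh(kL/2)$, $k=1,\dots,5$, vanishes. Grouping the terms symmetrically about $k=3$ gives
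$$\frac{\cosh2L-1}{\cosh3L+\cosh2L}=\frac{4(\cosh L-1)}{\cosh3L+\cosh L}.$$
With $z=\cosh L>1$, this reduces to $2z^2-2z-1=0$. Hence
$$\lambda_3+\lambda_3^{-1}=1+\sqrt3,\qquad \lambda_3\approx2.2966.$$
The leading term in Theorem 1(b) is about $0.962\ln(1+R_i)$. In particular, the bound of two additional knots for nonnegative quintic splines [6] has no uniform analogue in a strip.

*Example 2 (large orders).* The Fourier series of $\psi_1$ turns (8) into
$$\sum_{j=1,3,5,\dots}\frac{\sin\varphi_j}{M_j}=0,\qquad \varphi_j=\sum_{l=1}^n\arctan\frac{lL}{\pi j},\qquad M_j=\prod_{l=1}^n(\pi^2j^2+l^2L^2)^{1/2}.$$
As $n\to\infty$, uniformly for $0<L\le30/n^2$, we have $\sum_{j\ge3}M_1/M_j\to0$ and $\varphi_1\sim n^2L/(2\pi)$. Since $0<\varphi_j\le\varphi_1$, the equation becomes $\sin\varphi_1+o(\varphi_1)=0$. At its first root, therefore, $\varphi_1\to\pi$, and
$$\ln\lambda_m\sim\frac{\pi^2}{2m^2}.$$
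So the sharp coefficient of $\ln(1+R_i)$ in Theorem 1(b) is asymptotic to $4m/\pi^2$.

## 6 | CONCLUSIONS

Among the orders $m\ge2$, only $m=2$ admits a uniform bound on the number of additional knots per data interval for smoothing in a piecewise linear strip. For every $m\ge3$ the worst case grows logarithmically with the roughness, at a rate given by the smallest root above $1$ of (8). In a horizontal strip, bounded adjacent mesh ratios restore a bound for interior intervals that is independent of the data values and weights. We have not computed the additive constants, and we leave open whether their dependence on the width ratio $\varrho_i$ can be removed.
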